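# The Sample Complexity of Relative-Error Estimation, Class by Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Long and Srinivasan determined how many examples are needed to estimate all expectations in a class of $[0,1]$-valued functions with small relative error, in the worst case over classes of pseudo-dimension $d$. We replace the term $d\log(1/\nu)$ in their bound by an entropy of the individual class, which is never of larger order and does not depend on the accuracy. We show that this entropy is also necessary, for every class and every estimator, up to absolute constants and an additive term free of $\log(1/\nu)$. As a consequence, we identify the classes that require the factor $\log(1/\nu)$, and show that intermediate rates occur already in pseudo-dimension one.

**Keywords:** Sample complexity, relative error, pseudo-dimension, empirical processes, minimax lower bounds.

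## 1 Introduction

In Haussler's decision theoretic model [10], a learner competes with the best member of a class of hypotheses. Minimizing the empirical loss succeeds whenever a single sample gives good estimates of all the expected losses. One is therefore led to ask how large a sample must be for the averages of all functions in a class $\mathcal F$ to be close to their expectations. Closeness is measured by the metric

$$d_\nu(r,s)=\frac{|r-s|}{r+s+\nu},$$

which behaves like relative error for quantities above $\nu$.

Li, Long and Srinivasan [15] proved that if $\mathcal F$ consists of $[0,1]$-valued functions and has pseudo-dimension $d$, then

$$O\left(\frac1{\alpha^2\nu}\left(d\log\frac1\nu+\log\frac1\delta\right)\right)\tag{1}$$

examples give accuracy $\alpha$ with probability $1-\delta$. For each $d$ they constructed a class that needs this many. Their theorem does not say how much of the term $d\log(1/\nu)$ a given class needs, or whether an estimator other than the sample average could avoid it.

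Several refinements are known. Giné and Koltchinskii [8] replaced $1/\nu$ inside the logarithm by Alexander's capacity, whose worst case for binary classes is governed by the star number of Hanneke and Yang [9]. Shallow packing lemmas [7, 16] bound the packing numbers of a set system by counting its small traces. Closest to our work, Zhivotovskiy and Hanneke [20] showed that the VC-dimension and star number together do not determine the rate of classification under bounded noise. They bounded that rate by a fixed point of local entropy, with a lower bound under regularity conditions. Kontorovich and Larsen [14] recently settled when the logarithm in (1) is needed for halfspaces. Apart from [8], these results concern binary classes.

In this paper we define the *shallow entropy* $L_{\mathcal F}(\nu)$ of a real-valued class. It measures the entropy of the level sets of functions whose values sum to at most $2d$ on at most $2d/\nu$ points, and it satisfies $L_{\mathcal F}(\nu)\le d\ln(2e/\nu)$. We prove that

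$$O\left(\frac1{\alpha^2\nu}\left(L_{\mathcal F}(\nu)+d+\log\frac1\delta\right)\right)\tag{2}$$

examples suffice, which implies (1). We also prove that, for **every** class, **every** estimator needs $\Omega(L_{\mathcal F}(\nu)/(\alpha^2\nu))$ examples once $L_{\mathcal F}(\nu)$ exceeds a constant multiple of $d$.

Thus no distribution-free bound, for any class, can improve on (2) by more than a constant factor and the additive term $O((d+\log(1/\delta))/(\alpha^2\nu))$. Under a non-degeneracy condition, (2) is the exact order. In Section 5 we deduce that a class needs the factor $\log(1/\nu)$ precisely when it contains approximate copies of the one-dimensional example of [15].

Both bounds rest on comparing entropy with the maximum of a sum with independent exponential weights. This idea comes from Barvinok and Samorodnitsky [2] and is related to Talagrand's lower bound for exponential processes [18]. We show that the comparison survives when each function is replaced by a minorant of total mass $d$. This lets us bound the entropy on large samples by $L_{\mathcal F}$. The upper bound then follows by chaining with Shannon entropies, in the spirit of [1]. In the lower bound, the exponential weights define a random distribution on the domain.

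## 2 Preliminaries

As in [15], the domain $X$ is countably infinite. Throughout, $\mathcal F$ is a class of functions from $X$ to $[0,1]$ with pseudo-dimension $d$, where $1\le d<\infty$. That is, $d$ is the largest number of points $x_i$ admitting thresholds $r_i$ for which the sets $\{i:f(x_i)\ge r_i\}$, $f\in\mathcal F$, include all subsets.

For $\vec x\in X^n$ and $\mathcal G\subseteq\mathcal F$, let $\mathcal G_{\vec x}=\{(f(x_1),\dots,f(x_n)):f\in\mathcal G\}$. For $f\in[0,1]^n$, let $\|f\|_1=\sum_i f_i$ and $A_t(f)=\{i:f_i>t\}$, so that $f=\int_0^1 1_{A_t(f)}\,dt$. For each $t$, the family $\{A_t(f):f\in\mathcal F_{\vec x}\}$ has VC-dimension at most $d$.

We write $H$ for Shannon entropy in nats. The variables $\xi_i$ and $\xi_{i,l}$ are independent exponentials of mean one, and the $\sigma_i$ are independent uniform signs. The letters $c,C$ denote positive absolute constants that may change from line to line.

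We need two standard consequences of the shifting technique. Shifting deletes elements from the members of a family, keeping the members distinct and not increasing the VC-dimension, until the family is closed under subsets.

**Lemma 1 (see [11, 12])** *Let $\mathcal A$ be a family of subsets of $\{1,\dots,n\}$ of VC-dimension at most $d$.*

*(a) There is an injective map $T$ on $\mathcal A$ with $T(A)\subseteq A$ and $|T(A)|\le d$.*

*(b) At most $d|\mathcal A|$ unordered pairs of members of $\mathcal A$ differ in exactly one element.*

The next lemma is a form of Haussler's variance bound [11].

**Lemma 2** *Let $A$ be a random member of such a family. Let $I$ contain each index with probability $p$, independently of the other indices and of $A$. Then $\mathbf E\|1_A-\mathbf E(1_A\mid I,A\cap I)\|_2^2\le d/p$.*

**Proof:** For fixed $I$, let $v_i(I)=\mathbf E\,\mathrm{Var}(1_A(i)\mid A\cap(I\setminus\{i\}))$, and let $\mu$ be the law of $A\cap I$. Summing over pairs $B,B'$ that differ in one element,

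$$\sum_{i\in I}v_i(I)=\sum\frac{\mu(B)\mu(B')}{\mu(B)+\mu(B')}\le\sum\min\{\mu(B),\mu(B')\}\le\int_0^\infty d\,|\{B:\mu(B)>s\}|\,ds=d,$$

by Lemma 1(b). Since $v_i(I)$ depends only on $I\setminus\{i\}$, averaging over $I$ gives $p\sum_{i=1}^n\mathbf Ev_i(I)\le d$. The quantity to be bounded is at most $\sum_{i=1}^n\mathbf Ev_i(I)$. □

**Lemma 3 (see [4] and [3], respectively)** *Let $F\subseteq\mathbf R^n$ be nonempty, with $\|f\|_2^2\le v$ for all $f\in F$.*

*(a) If $Z=\sup_{f\in F}\langle\sigma,f\rangle$, then $\Pr(Z>\mathbf EZ+y)\le e^{-y^2/(8v)}$ for $y>0$.*

*(b) The variance of $\sup_{f\in F}\langle\xi,f\rangle$ is at most $4v$.*

For $F\subseteq[0,1]^n$, define

$$h(F)=\sup\int_0^1H(A_t(f))\,dt,\qquad w(F)=\mathbf E\sup_{f\in F}\langle\xi,f\rangle,$$

where the first supremum is over finitely supported random elements $f$ of $F$. Both quantities are $0$ if $F$ is empty or $n=0$.

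The following bounds the bias caused by a data-dependent choice; see Russo and Zou [17].

**Lemma 4** *Let $(Z_v)$ be a finite family of random variables with $\kappa(v)=\ln\mathbf Ee^{Z_v}<\infty$, and let $\hat v$ be a random index. Then $\mathbf EZ_{\hat v}\le H(\hat v)+\mathbf E\kappa(\hat v)$.*

**Proof:** If $\pi$ is the law of $\hat v$, then $\mathbf E\exp(Z_{\hat v}-\kappa(\hat v)+\ln\pi(\hat v))\le\sum_v\pi(v)=1$. Apply Jensen's inequality. □

Suppose $F$ is finite and nonempty, $\|f\|_1\le k$ on $F$, and $Z_1,\dots,Z_n$ are nonnegative and i.i.d. Applying Lemma 4 to each level set of a maximizer of $\langle Z,f\rangle$, and integrating over the level, gives

$$\mathbf E\max_{f\in F}\langle Z,f\rangle\le h(F)+k\ln\mathbf Ee^{Z_1}.\tag{3}$$

With $Z_i=\xi_i/2$, this reads

$$w(F)\le2h(F)+2k\ln2.\tag{4}$$

In the other direction we use a variant of inequalities of Barvinok and Samorodnitsky [2] and of Hazan and Jaakkola [13].

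**Lemma 5** *If $B$ is a random member of a family $\mathcal A$ of subsets of $\{1,\dots,n\}$, and $v:\mathcal A\to\mathbf R$, then*

$$\mathbf E\max_{A\in\mathcal A}\Big(v(A)+\sum_{i\in A}\xi_i\Big)\ge\ln\sum_{A\in\mathcal A}e^{v(A)}\ge\mathbf Ev(B)+H(B).$$

**Proof:** The second inequality is Jensen's. For the first, use induction on $n$. Let $e^a$ and $e^b$ be the sums of $e^{v(A)}$ over the sets that do and do not contain $n$. Conditioning on $\xi_n$ shows that the left side is at least $\mathbf E\max\{a+\xi_n,b\}$. This equals $a+1$ if $a\ge b$, and $b+e^{a-b}$ otherwise. In both cases it is at least $\ln(e^a+e^b)$. □

Call a vector *shallow* if $\|f\|_1\le2d$, and let $\mathrm{Sh}(\vec x)$ be the set of shallow vectors in $\mathcal F_{\vec x}$. For $0<\nu\le1$, the *shallow entropy* of $\mathcal F$ is

$$L(\nu)=L_{\mathcal F}(\nu)=\max_{1\le n\le2d/\nu}\ \frac{\nu n}{2d}\ \sup_{\vec x\in X^n}h(\mathrm{Sh}(\vec x)).$$

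The factor $\nu n/(2d)\le1$ discounts short sequences, on which a shallow vector can have average much larger than $\nu$. By Lemma 1(a), each $A_t(f)$ takes at most $\sum_{i\le d}\binom ni\le(2e/\nu)^d$ values. This and the definition give

$$L(\nu)\le d\ln\frac{2e}{\nu},\qquad L(u)\le\frac u\nu L(\nu)\quad(\nu\le u\le1).\tag{5}$$

Say that nonnegative estimates $(\hat p_f)_{f\in\mathcal F}$ are *accurate for $P$* if $d_\nu(\hat p_f,\mathbf E_Pf)\le\alpha$ for all $f\in\mathcal F$. Following [15], $\mathrm{opt}(\mathcal F,\nu,\alpha,\delta)$ is the least $M$ such that, for all $P$ and $m\ge M$, the averages over $m$ independent draws from $P$ are accurate with probability at least $1-\delta$. Let $\mathrm{est}(\mathcal F,\nu,\alpha,\delta)$ be the least sample size at which some estimator, possibly randomized, has this guarantee for all $P$. Clearly $\mathrm{est}\le\mathrm{opt}$.

Call $\mathcal F$ *non-degenerate* if there are $k\ge d/2$ and points $x_0,\dots,x_k$ with the following property. For each nonempty $A\subseteq\{1,\dots,k\}$, some $f\in\mathcal F$ has $f(x_i)\ge1/2$ for $i\in A$ and $f(x_i)=0$ for all other $i\in\{0,\dots,k\}$. Every binary class containing a nonconstant function is non-degenerate, with $k=\max\{1,d-1\}$.

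Our main result is the following.

**Theorem 6** *There are absolute constants $c,C>0$ such that the following hold for every class $\mathcal F$ of pseudo-dimension $d$.*

*(a) For $0<\nu\le1$ and $0<\alpha,\delta<1$,*

$$\mathrm{opt}(\mathcal F,\nu,\alpha,\delta)\le C\,\frac{L(\nu)+d+\ln(1/\delta)}{\alpha^2\nu}.$$

*(b) For $0<\nu,\alpha,\delta\le1/100$,*

$$\mathrm{est}(\mathcal F,\nu,\alpha,\delta)\ge\frac{cL(\nu)-d}{\alpha^2\nu}.$$

*(c) If $\mathcal F$ is non-degenerate, then in the range of (b) both $\mathrm{opt}$ and $\mathrm{est}$ are*

$$\Theta\left(\frac{L(\nu)+d+\ln(1/\delta)}{\alpha^2\nu}\right),$$

*with absolute implied constants.*

Part (c) needs some hypothesis: multiplying all functions by $\alpha\nu$ preserves $d$, but makes every sample accurate.

## 3 Upper bound

We first relate $h$ to $w$. Lemma 5 will supply a separate exponential weight for each coordinate and each level. The following lemma merges the weights of one coordinate.

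**Lemma 7** *Let $\eta_1,\dots,\eta_J$ be nonnegative, possibly dependent, random variables with $\mathbf Ee^{\eta_l/4}\le2$. Let $a_0,\dots,a_J\in[-\infty,\infty)$, not all $-\infty$. Then*

$$\mathbf E\max\Big\{a_0,\max_{l\ge1}(a_l+2^{-l}\eta_l)\Big\}\le\mathbf E\max\Big\{a_0,\max_{l\ge1}(a_l+32\cdot2^{-l}\xi_1)\Big\}.$$

**Proof:** We may assume $\max_{l\ge0}a_l=0$. Put $z=\max_{l\ge1}2^{-l}\exp(2^la_l/32)$. The maximum on the right is nonnegative, so its expectation is at least

$$\max_{l\ge1}\mathbf E(a_l+32\cdot2^{-l}\xi_1)_+=32z.$$

Since $\Pr(\eta_l>s)\le2e^{-s/4}$, the left side is at most

$$\sum_{l\ge1}\mathbf E(a_l+2^{-l}\eta_l)_+\le8\sum_{l\ge1}2^{-l}e^{2^la_l/4}\le8\sum_{l\ge1}\min\{2^{-l},2^lz^2\}.$$

In the last sum, the terms with $2^{-l}\le z$ total at most $2z$, and so do the others. □

**Lemma 8** *Let $F\subseteq\mathcal F_{\vec x}$ be finite. There is a map $g$ on $F$ with $0\le g(f)\le f$ coordinatewise, $\|g(f)\|_1\le d$, and $w(g(F))\ge h(F)/128$. In particular, $w(F)\ge h(F)/128$.*

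**Proof:** Assume $h(F)>0$. Choose a random $f\in F$ and an integer $J$ such that $\int_{2^{-J}}^1H(A_t(f))\,dt\ge h(F)/2$. For $1\le l\le J$, let $t_l$ maximize $H(A_t(f))$ over $t\in[2^{-l},2^{1-l})$. Let $T_l=T_l(f)$ be the image of $A_{t_l}(f)$ under the injection of Lemma 1(a) for level $t_l$. By the chain rule,

$$\frac{h(F)}2\le\sum_l2^{-l}H(T_l)\le\sum_l2^{-l}\sum_{j\le l}H(T_j\mid T_{<j})\le2\sum_j2^{-j}H(T_j\mid T_{<j}).\tag{6}$$

We claim that

$$\sum_l2^{-l}H(T_l\mid T_{<l})\le\mathbf E\max_{f\in F}\sum_l2^{-l}\sum_{i\in T_l(f)}\xi_{i,l}.\tag{7}$$

This holds for arbitrary set-valued maps $T_l$, by induction on their number. For a value $B$ of $T_1$ with positive probability, let $v(B)$ be the sum of the terms with $l\ge2$ on the left, computed conditionally on $T_1=B$. By induction, the expected maximum over $\{f:T_1(f)=B\}$ of the terms with $l\ge2$ on the right is at least $v(B)$. Conditioning on the $\xi_{i,1}$ and then using Lemma 5, the right side of (7) is at least

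$$\mathbf E\max_B\Big(v(B)+\frac12\sum_{i\in B}\xi_{i,1}\Big)\ge\mathbf Ev(T_1)+\frac12H(T_1).$$

This proves (7).

Set $g_i(f)=2^{-l}$ for the least $l$ with $i\in T_l(f)$, and $g_i(f)=0$ if there is no such $l$. If $i\in T_l(f)$, then $f_i>t_l\ge2^{-l}$, so $g(f)\le f$. Also $\|g(f)\|_1\le\sum_l2^{-l}d\le d$.

Let $\eta_{i,l}=\sum_{j=l}^J2^{l-j}\xi_{i,j}$. Then $\mathbf Ee^{\eta_{i,l}/4}=\prod_{j=l}^J(1-2^{l-j}/4)^{-1}\le2$. On the right of (7), coordinate $i$ contributes at most $2^{-l}\eta_{i,l}$ when $g_i(f)=2^{-l}$, and nothing when $g_i(f)=0$.

Replace these contributions by $32g_i(f)\xi_i$, one coordinate at a time. No replacement decreases the expected maximum. To see this, condition on the other coordinates and apply Lemma 7, taking $a_l$ to be their largest total contribution among the $f$ with $g_i(f)=2^{-l}$, and $a_0$ the largest among those with $g_i(f)=0$. Hence (6) and (7) give $h(F)/4\le32\,w(g(F))$. □

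For $0<u\le1$, call $\mathcal G\subseteq\mathcal F$ *$u$-small* if it is finite and nonempty and some distribution $Q$ has $\mathbf E_Qf\le u$ for all $f\in\mathcal G$. We next bound the width of such a class on an arbitrary sequence.

**Lemma 9** *Let $\mathcal G$ be $u$-small, $\vec y\in X^n$, and $D=\max\{\|f\|_1:f\in\mathcal G_{\vec y}\}$. Then*

$$w(\mathcal G_{\vec y})\le C\left(1+\frac{D+un}{d}\right)(L(u)+d).$$

**Proof:** Put $\rho=1+4(D+2un)/d$. Let $I$ contain each index independently with probability $1/\rho$. Form a sequence $\vec z$ from $(y_i)_{i\in I}$ and $\lfloor d/(4u)\rfloor$ independent draws from $Q$, and let $N$ be its length. Call $f\in\mathcal G$ *good* if $I\ne\emptyset$, $N\le2d/u$, and $\sum_jf(z_j)\le2d$.

Fix $f$ and $i$, and condition on $i\in I$. By Markov's inequality, the values of $f$ at the other entries of $\vec z$ sum to more than $d$ with probability at most $D/(\rho d)+1/4$. Also, $|I\setminus\{i\}|>d/(2u)$ with probability at most $2un/(\rho d)$. These probabilities total at most $1/2$, and if neither event occurs then $f$ is good. So for every value of $\xi$,

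$$\sum_{i=1}^n\xi_if(y_i)\le2\rho\,\mathbf E_{I,\vec z}\Big(1\{f\text{ is good}\}\sum_{i\in I}\xi_if(y_i)\Big).\tag{8}$$

Whenever some function is good, $d/(4u)\le N\le2d/u$, and hence $h(\mathrm{Sh}(\vec z))\le8L(u)$. By (4), the restrictions of the good functions to $\vec z$ have width at most $16L(u)+3d$. Deleting coordinates cannot increase $w$. Maximizing (8) over $f$ and averaging over $\xi$ therefore gives $w(\mathcal G_{\vec y})\le2\rho(16L(u)+3d)$. □

The bound of Lemma 9 grows linearly with the size of the sample. The main step of the proof is that entropy grows only logarithmically.

**Lemma 10** *Let $\mathcal G$ be $u$-small, $\vec y\in X^n$, $F=\mathcal G_{\vec y}$, and $r\ge1$. If $n\le rd/u$ and $\|f\|_1\le rd$ for all $f\in F$, then*

$$h(F)\le C(L(u)+d+d\ln r).$$

**Proof:** Write $h=h(F)$ and assume $h\ge d$. Put

$$\lambda=\frac h{256d},\qquad b=\lambda+\ln r,\qquad I=\{i:\xi_i>b\}.$$

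With $g$ as in Lemma 8,

$$\langle\xi,g(f)\rangle\le bd+\sum_{i\in I}(\xi_i-b)f_i.$$

Given $I$, the variables $\xi_i-b$, $i\in I$, are independent exponentials of mean one. So, writing $F|_I$ for the restriction of $F$ to $I$,

$$\frac h{128}\le\frac h{256}+d\ln r+\mathbf E\,w(F|_I).\tag{9}$$

We have $\mathbf E|I|=ne^{-b}\le d/u$. Let $D=\max_{f\in F}\sum_{i\in I}f_i$. Apply (3) with $Z_i=\lambda1\{i\in I\}$, for which $\ln\mathbf Ee^{Z_i}\le e^{\lambda-b}=1/r$. This gives $\lambda\,\mathbf ED\le h+d\le2h$, so $\mathbf ED\le512d$. Applying Lemma 9 for each value of $I$, we get $\mathbf E\,w(F|_I)\le C(L(u)+d)$. Substituting in (9) proves the lemma. □

We now chain along a nested sequence of random subsamples.

**Lemma 11** *Let $\vec x\in X^n$ and $0<u\le1$. If $F\subseteq\mathcal F_{\vec x}$ is nonempty and $\|f\|_1\le un$ for all $f\in F$, then*

$$\mathbf E\sup_{f\in F}\langle\sigma,f\rangle\le C\sqrt{un(L(u)+d)}.$$

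**Proof:** Since $\sigma$ takes finitely many values, it suffices to treat $F=\mathcal G_{\vec x}$ with $\mathcal G$ finite. The empirical distribution of $\vec x$ shows that $\mathcal G$ and its nonempty subsets are $u$-small. Let $\hat f=\hat f(\sigma)$ be a maximizer, and write $A_t=A_t(\hat f)$.

Put $p_j=\min\{1,2^jd/(un)\}$ for $0\le j\le J$, where $J$ is the first index with $p_J=1$. Let $U$ be uniform on $[0,1]^n$ and independent of $\sigma$, and let $I_j=\{i:U_i\le p_j\}$. Define

$$a_{t,-1}=0,\qquad a_{t,j}=\mathbf E(1_{A_t}\mid U,A_t\cap I_j),\qquad\Delta_{t,j}=a_{t,j}-a_{t,j-1}.$$

Since $a_{t,J}=1_{A_t}$, we have $\hat f=\sum_{j=0}^J\int_0^1\Delta_{t,j}\,dt$.

First we bound the increments. We have $\mathbf E\|\Delta_{t,0}\|_2^2\le\mathbf E|A_t|$. For $j\ge1$, orthogonality of martingale increments and Lemma 2 give

$$\mathbf E\|\Delta_{t,j}\|_2^2\le\mathbf E\|1_{A_t}-a_{t,j-1}\|_2^2\le d/p_{j-1}.$$

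Thus, for all $j$,

$$\int_0^1\mathbf E\|\Delta_{t,j}\|_2^2\,dt\le2^{1-j}un.\tag{10}$$

Next we bound the entropies. Fix $j$, and let $R$ be the least positive integer with $\sum_{i\in I_j}\hat f_i\le Rd$ and $|I_j|\le Rd/u$. Since $I_j$ is independent of $\hat f$, we have $\mathbf ER\le1+2^{j+1}$. Also $H(R)\le1+\ln\mathbf ER$, because the geometric law maximizes entropy for a given mean. Given $U$ and $R$, Lemma 10 applies with $r=R$ to the possible restrictions of $\hat f$ to $I_j$. Hence

$$\int_0^1H(A_t\cap I_j\mid U)\,dt\le H(R)+C(L(u)+d+d\,\mathbf E\ln R)\le C(j+1)(L(u)+d).\tag{11}$$

Given $U$, the vector $\Delta_{t,j}$ is a function of $A_t\cap I_j$. Apply Lemma 4 conditionally on $U$, using $\ln\mathbf Ee^{\langle\sigma,a\rangle}\le\|a\|_2^2/2$ for fixed $a$. For every $\lambda>0$ we obtain

$$\mathbf E\langle\sigma,\Delta_{t,j}\rangle\le\frac1\lambda H(A_t\cap I_j\mid U)+\frac\lambda2\mathbf E\|\Delta_{t,j}\|_2^2.$$

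Integrate over $t$, use (10) and (11), and optimize $\lambda$. The $j$th increment contributes at most $C\sqrt{(j+1)2^{-j}un(L(u)+d)}$, and summing over $j$ finishes the proof. □

We pass to random samples by the usual symmetrization lemma, written here in terms of signs.

**Lemma 12 ([10]; Lemma 6 of [15])** *If $m\ge2/(\alpha^2\nu)$, the probability that the averages over $m$ independent draws from $P$ are not accurate for $P$ is at most*

$$2\sup_{\vec x\in X^{2m}}\Pr\Big(\exists f\in\mathcal F_{\vec x}:\Big|\sum_{i=1}^m\sigma_i(f_i-f_{m+i})\Big|>\frac\alpha2(\nu m+\|f\|_1)\Big).$$

**Proof of Theorem 6(a):** Fix $\vec x\in X^{2m}$. By symmetry, we may drop the absolute value in Lemma 12 at the cost of a factor of $2$. Let $u_s=\min\{1,2^s\nu\}$ for $s=0,1,\dots$, stopping when $u_s=1$. Put

$$F_s=\{f\in\mathcal F_{\vec x}:\|f\|_1\le2u_sm\},\qquad Z_s=\sup_{f\in F_s}\sum_{i=1}^m\sigma_i(f_i-f_{m+i}),$$

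ignoring any empty $F_s$. If $s$ is the least index with $f\in F_s$, then $\nu m+\|f\|_1\ge u_sm$. So the one-sided event implies that $Z_s>\alpha u_sm/2$ for some $s$.

Separating the two halves of $f$ and using Jensen's inequality, $\mathbf EZ_s$ is at most twice the expectation in Lemma 11 for $F_s$, with $n=2m$. By (5),

$$\mathbf EZ_s\le Cu_s\sqrt{m(L(\nu)+d)/\nu}\le\alpha u_sm/4,$$

provided $\alpha^2\nu m$ is at least a sufficiently large constant times $L(\nu)+d$.

On $F_s$ we have $\sum_i(f_i-f_{m+i})^2\le2u_sm$. So Lemma 3(a) gives $\Pr(Z_s>\alpha u_sm/2)\le e^{-\alpha^2u_sm/256}$. Since $u_s\ge2^{s-1}\nu$, the probability of inaccuracy is at most

$$4\sum_{s\ge0}e^{-2^s\alpha^2\nu m/512}\le8e^{-\alpha^2\nu m/512}\le\delta,$$

provided also that $\alpha^2\nu m\ge512\ln(8/\delta)$. □

## 4 Lower bound

We begin with the entropy term. The following theorem implies Theorem 6(b), whose right side is nonpositive when $L(\nu)\le d/c$.

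**Theorem 13** *There are absolute constants $c,C>0$ such that, if $0<\nu,\alpha,\delta\le1/100$ and $L(\nu)\ge Cd$, then $\mathrm{est}(\mathcal F,\nu,\alpha,\delta)\ge cL(\nu)/(\alpha^2\nu)$.*

**Proof:** Choose $n\le2d/\nu$, $\vec x\in X^n$ and a finite $F\subseteq\mathrm{Sh}(\vec x)$ with $\frac{\nu n}{2d}h(F)\ge L(\nu)/2$. Put

$$w=w(F),\qquad K=\frac w{6d},\qquad\beta=32\alpha<1,\qquad\tau_0=\frac{Kn}{\beta^2}.$$

By Lemma 8, $w\ge L(\nu)/256$ and $nw/d\ge L(\nu)/(128\nu)$. So we may assume that $K$ exceeds any given absolute constant, and it suffices to prove $\mathrm{est}>\tau_0/2$.

Let $B_1,\dots,B_n$ be independent uniform bits, independent of $\xi$, and set

$$\theta_i=\beta^{-2}(K+\xi_i+\beta\xi_iB_i),\qquad\tau=\sum_i\theta_i\ge\tau_0.$$

Let $P_\theta$ be the law of $x_i$ when $i$ is chosen with probability $\theta_i/\tau$. Given $(\xi,B)$, let $N_1,\dots,N_n$ be independent Poisson variables with means $\theta_i$.

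Let $B'$ be a conditionally independent copy of $B$ given $(\xi,N)$, and define $\theta'$ and $\tau'$ using $B'$. The tuples $(\xi_i,B_i,B'_i,N_i)$ are i.i.d., and $(\xi,B',N)$ has the same law as $(\xi,B,N)$. Put

$$V_i=\xi_i\left(B_i-B'_i-\tfrac12\right),\qquad R=\max_{f\in F}\langle V,f\rangle.$$

We show that $R$ is often large, and then that a good estimator would force it to be small.

Given $\xi_i$, let $p_0,p_1$ be the two possible laws of $N_i$, with means $\mu_0<\mu_1$. By the Cauchy–Schwarz inequality,

$$\Pr(B_i=1,B'_i=0\mid\xi_i)=\frac12\sum_k\frac{p_0(k)p_1(k)}{p_0(k)+p_1(k)}\ge\frac14\Big(\sum_k\sqrt{p_0(k)p_1(k)}\Big)^2=\frac14e^{-(\sqrt{\mu_1}-\sqrt{\mu_0})^2}.$$

Here $(\sqrt{\mu_1}-\sqrt{\mu_0})^2\le(\mu_1-\mu_0)^2/(4\mu_0)\le\xi_i/4$. Therefore, for $s\ge0$,

$$\Pr(V_i>s)\ge\frac14\int_{2s}^\infty e^{-5y/4}\,dy=\frac15e^{-5s/2}.$$

To estimate $\mathbf ER$, use the quantile coupling to represent the $V_i$ as nondecreasing functions of independent mean-one exponentials $\zeta_i$. On the event $\zeta_i>\ln5$, we have $V_i\ge\frac25(\zeta_i-\ln5)$. The negative part of $V_i$ has mean at most $3/2$, so $\mathbf E(V_i\mid\zeta_i\le\ln5)\ge-15/8$. In both cases,

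$$\mathbf E\big(V_i\mid\max\{\zeta_i,\ln5\}\big)\ge\tfrac25\zeta_i-3.$$

The vectors in $F$ are nonnegative and shallow, so Jensen's inequality gives $\mathbf ER\ge\frac25w-6d\ge w/3$.

On the other hand, $R\le\frac12\max_{f\in F}\langle\xi,f\rangle$, so Lemma 3(b) gives $\mathbf ER_+^2\le(w^2+8d)/4\le w^2/3$. Since $\mathbf E(R\,1\{R>w/6\})\ge w/6$, the Cauchy–Schwarz inequality yields

$$\Pr(R>w/6)\ge1/12.\tag{12}$$

Now suppose some estimator succeeds with $M\le\tau_0/2$ examples. List $N_i$ copies of each $x_i$ in uniformly random order. Given $\theta$ and the length of the list, this is an i.i.d. sample from $P_\theta$. By Chebyshev's inequality, its length is less than $M$ with probability at most $4/\tau_0\le4/K$.

Run the estimator on the first $M$ entries, outputting zeros if the list is too short. The output depends only on $N$ and independent randomness, so it is as likely to be accurate for $P_{\theta'}$ as for $P_\theta$. Consider three events.

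- The output is accurate for both $P_\theta$ and $P_{\theta'}$. This fails with probability at most $2(\delta+4/K)$.
- $\tau\le2\tau_0$. This holds if $\sum_i\xi_i\le Kn/2$, so it fails with probability at most $2/K$.
- $|\tau-\tau'|\le\alpha\tau_0$. The terms $\theta_i-\theta'_i$ are independent and centered, so $\mathbf E(\tau-\tau')^2\le2n/\beta^2$. This event therefore fails with probability at most $2048/K^2$.

For large $K$, the failure probabilities total less than $1/12$. By (12), there is an outcome in which all three events occur and $R>w/6$.

For this outcome and any $f\in F$, let $y=\langle\theta,f\rangle$ and $y'=\langle\theta',f\rangle$. Since $d_\nu$ is a metric [10],

$$\frac y\tau-\frac{y'}{\tau'}\le2\alpha\left(\frac y\tau+\frac{y'}{\tau'}+\nu\right).$$

Multiply by $\tau$, and use $\tau/\tau'\le1+\alpha$ and $\nu\tau\le4Kd/\beta^2$, to get

$$y-y'\le4\alpha(y+y')+2\alpha\nu\tau\le\frac\beta8(y+y')+\frac{Kd}{4\beta}.$$

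We have $\beta(y-y')=\sum_i\xi_i(B_i-B'_i)f_i$ and $\beta^2(y+y')\le4Kd+4\langle\xi,f\rangle$. Hence $\langle V,f\rangle\le3Kd/4=w/8$ for all $f\in F$, which contradicts $R>w/6$. □

The remaining terms follow from a standard testing argument, like those in [6, 19].

**Theorem 14** *If $\mathcal F$ is non-degenerate and $0<\nu,\alpha,\delta\le1/100$, then $\mathrm{est}(\mathcal F,\nu,\alpha,\delta)\ge c(d+\ln(1/\delta))/(\alpha^2\nu)$.*

**Proof:** Take $x_0,\dots,x_k$ from the definition, and put $\gamma=40\alpha$. For $v\in\{0,1\}^k$, let $P_v(x_i)=\nu(1+\gamma v_i)/k$ for $i\ge1$, with the remaining mass on $x_0$. Bounding relative entropy by the $\chi^2$ divergence gives

$$\mathrm{KL}(P_v\|P_0)\le\nu\gamma^2+\frac{\nu^2\gamma^2}{1-\nu}\le2\nu\gamma^2.$$

Suppose $v$ and $v'$ differ in at least $k/4$ places. After exchanging them if necessary, $A=\{i:v_i>v'_i\}$ has at least $k/8$ elements. The function associated with $A$ has expectations $\nu q(1+\gamma)$ and $\nu q$ under $P_v$ and $P_{v'}$, for some $q\ge1/16$. Their $d_\nu$ distance is at least $\gamma/19>2\alpha$. So no output is accurate for both distributions.

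Let $M=\mathrm{est}$. The two error probabilities of any test between laws $P$ and $P'$ sum to at least $\frac12e^{-\mathrm{KL}(P\|P')}$ [19]. Using the all-one and all-zero vectors, we get $2\nu\gamma^2M\ge\ln(1/(4\delta))$.

By greedy selection and Hoeffding's inequality, there are at least $e^{k/8}$ vectors at pairwise distance at least $k/4$. Fano's inequality [5] gives $2\nu\gamma^2M\ge(1-\delta)k/8-\ln2$. Adding the two bounds and using $k\ge d/2$ proves the theorem. □

Theorems 13 and 14, together with part (a), give Theorem 6(c).

## 5 When the logarithm is needed

Say that $\mathcal F$ *contains approximate stars* if there is $\gamma>0$ with the following property. For all $n$ and all $\eta>0$, there are $x_1,\dots,x_n\in X$ and $f_1,\dots,f_n\in\mathcal F$ with $f_i(x_i)\ge\gamma$ and $f_i(x_j)\le\eta$ for $j\ne i$.

**Corollary 15** *Fix $\mathcal F$ and $0<\alpha,\delta\le1/100$. As $\nu\to0$, both $\mathrm{opt}$ and $\mathrm{est}$ are $\Theta(\nu^{-1}\log(1/\nu))$ if $\mathcal F$ contains approximate stars, and $o(\nu^{-1}\log(1/\nu))$ otherwise.*

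**Proof:** Given approximate stars, take $n=\lfloor2d/\nu\rfloor$ and $\eta=\min\{\gamma/2,1/n\}$. The restrictions of the $f_i$ are shallow, and their level sets for $\gamma/2\le t<\gamma$ are the $n$ singletons. So $L(\nu)\ge(\gamma/4)\ln n$. The first claim follows from Theorem 6 and (5).

For the second claim, it suffices to find approximate stars when $L(\nu)$ is not $o(\log(1/\nu))$. In that case there is $\gamma>0$ with $L(\nu)>2\gamma d\ln(2e/\nu)$ for arbitrarily small $\nu$. Take a sequence $\vec x$ and a random shallow $f$ witnessing this. The levels below $\gamma$ contribute at most $\gamma d\ln(2e/\nu)$ to the integral, so $H(A_t(f))\ge\gamma d\ln(2e/\nu)$ for some $t\ge\gamma$. The union $W$ of the possible sets $A_t(f)$ can therefore be made arbitrarily large.

For each $i\in W$, choose $f_i\in\mathcal F$ that is shallow on $\vec x$ and has $f_i(x_i)>\gamma$. Join distinct $i,j\in W$ if $f_i(x_j)>\eta$ or $f_j(x_i)>\eta$. This graph has average degree at most $4d/\eta$. By Turán's theorem it has an independent set of size at least $|W|/(1+4d/\eta)$, which supplies the required points and functions. □

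In the second case, a wide range of rates is possible.

**Corollary 16** *Let $\psi:[1,\infty)\to[1,\infty)$ be nondecreasing, with $\psi(1)=1$ and $\psi(s)/s$ nonincreasing. There is a class of pseudo-dimension one for which, when $0<\nu,\alpha,\delta\le1/100$, both $\mathrm{opt}$ and $\mathrm{est}$ are*

$$\Theta\left(\frac{\psi(\ln(1/\nu))+\ln(1/\delta)}{\alpha^2\nu}\right).$$

**Proof:** Identify $X$ with the positive integers. Let $\mathcal F=\{\gamma_j1_{\{j\}}:j\ge1\}$, where $\gamma_j=\psi(\ln(ej))/\ln(ej)$. This class has pseudo-dimension one, and it is non-degenerate because $\gamma_1=1$. Let $n=\lfloor2/\nu\rfloor$. Choosing uniformly among the first $n$ functions gives $L(\nu)\ge\frac12\gamma_n\ln n$.

Deleting repeated points from a sequence does not change the entropies of level sets. Since the $\gamma_j$ are nonincreasing, Lemma 8 gives

$$\frac{L(\nu)}{128}\le\mathbf E\max_{j\le n}\gamma_j\xi_j\le2\psi(\ln(en))+\sum_j\mathbf E(\xi_j-2\ln(ej))_+\le2\psi(\ln(en))+1.$$

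As $\psi(2s)\le2\psi(s)$, we get $L(\nu)=\Theta(\psi(\ln(1/\nu)))$. Apply Theorem 6(c). □

Finally, for binary classes the entropy reduces to a count.

**Corollary 17** *Let $\mathcal F$ be $\{0,1\}$-valued and contain a nonconstant function. Let $S(\nu)$ be the largest number of patterns with at most $2d$ ones that $\mathcal F$ induces on a set of at most $2d/\nu$ points. For $0<\nu,\alpha,\delta\le1/100$, both $\mathrm{opt}$ and $\mathrm{est}$ are*

$$\Theta\left(\frac{\ln S(\nu)+\ln(1/\delta)}{\alpha^2\nu}\right).$$

**Proof:** Clearly $L(\nu)\le\ln S(\nu)$ and $2^d\le S(\nu)$. Take a set attaining $S(\nu)$. If it has at most $4d$ points, then $\ln S(\nu)\le4d$. Otherwise some point has value $0$ in at least half of the counted patterns. Repeating that point until the sequence has length $\lfloor2d/\nu\rfloor$ gives $L(\nu)\ge\frac12\ln(S(\nu)/2)$. Thus $\ln S(\nu)=\Theta(L(\nu)+d)$, and Theorem 6(c) applies. □
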